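# MLB: Moment-Lifted Boosting Matches Global Optima of Non-Convex Losses in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies which non-convex losses can be optimized globally by boosting in polynomial time. We prove that almost every analytic loss becomes *exactly* convex once a bounded prediction is replaced by finitely many of its moments. The number of moments depends on the loss alone, and not on the data or the target accuracy. The resulting algorithm, Moment-Lifted Boosting (MLB), uses deeper trees and a randomized output. It matches the best ensemble under every data distribution, at the rates known for convex Lipschitz losses.

For scalar analytic losses with finitely many labels, we obtain a complete dichotomy: either MLB runs in polynomial time, or no statistical query algorithm does. A margin loss is on the hard side exactly when it is symmetric and not a polynomial. We also determine, up to a constant factor in the exponent, the statistical query complexity of the regularized smoothed 0-1 loss.

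## 1 Introduction

Gradient boosting builds a predictor by repeatedly fitting trees to the gradient of a loss (Friedman, 2001). Its theory mostly concerns convex losses, although many useful losses are not convex. Examples include the smoothed 0-1 loss, the bounded losses of robust regression, and the squared error after a nonlinear link.

Ustimenko and Prokhorenkova (2021) proposed Stochastic Gradient Langevin Boosting (SGLB) for such losses and showed that it approaches the global optimum in a limit. Their theorem has no rate, and their generalization bound involves a spectral gap that can be exponentially small. This leaves a basic question: *for which losses can the global optimum be matched in polynomial time?*

We show that almost all losses qualify, provided that the competing ensembles have bounded predictions and the learner may use trees that are deeper by a constant factor. The obstruction is a mixture of labels under which the loss is flat. Multiple local or global minima do no harm.

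The usual way to convexify a loss is to approximate it by a polynomial. Accuracy $\delta$ then needs a degree that grows as $\delta\to0$, and this degree enters the exponent of the running time. We observe that uniform accuracy is unnecessary. For a given label distribution, the error at a prediction $z$ may be as large as the suboptimality of $z$. It has to be tiny only near the minimizers, and interpolation achieves this at a fixed degree. A minimax argument then combines the polynomials for all label distributions into one convex loss with no approximation error.

Section 2 reviews earlier work, and Section 3 fixes the setting. Convex lifts and the algorithm are described in Section 4. The results are stated in Section 5: lifts exist by Theorem 1, the rate is given in Theorem 2, the dichotomy in Theorem 3, and the smoothed 0-1 loss is treated in Theorem 4. Section 6 contains the proofs, Section 7 gives examples, and Section 8 concludes.

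## 2 Related Work

**Non-convex boosting.** Ustimenko and Beznosikov (2024) bound the distance between SGLB and its limiting diffusion, but not the time to reach the optimum. Nock and Mansour (2024) boost essentially arbitrary losses under weak learning and weight regularity assumptions. Those assumptions can fail at a local minimum.

**Improper learning.** Polynomial approximation is the standard route to error $\mathrm{OPT}+\delta$ (Kalai et al., 2008; Shalev-Shwartz et al., 2011; Goel et al., 2017), and it is the closest earlier method. With $n$ weak learners, it takes time $n^{O(\log(1/\delta))}$ for analytic losses and $n^{O(\delta^{-1/2})}$ for $C^2$ losses. Our exponent does not depend on $\delta$.

For a neuron with a general strictly increasing activation, earlier polynomial-time methods give $O(\mathrm{OPT})+\delta$ (Frei et al., 2020; Gollakota et al., 2023). We obtain $\mathrm{OPT}+\delta$ for $C^2$ activations with positive derivative and bounded data. This does not conflict with Gaussian lower bounds (Diakonikolas et al., 2021), where predictions are unbounded. Gopalan et al. (2023) handle non-convex losses given a weak learner for the loss composed with the competing class. For ensembles, such a learner must itself solve a non-convex problem.

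**Moment relaxations.** Lifting a variable to its moments is the idea of the hierarchy of Lasserre (2001). Bauermeister et al. (2022) use it for non-convex data terms. Nie (2014) proved that the hierarchy is exact at a finite level for generic polynomial programs. That level depends on the instance, whereas ours is the same for all datasets.

We also borrow several standard tools. One-sided Hermite interpolation goes back to Markov. Our decoder plays the role of the substitution function of Vovk (1998). The optimizer is a Frank–Wolfe method with random smoothing (Lan, 2013). The lower bounds embed parities, following Blum et al. (1994) and Klivans and Kothari (2014).

## 3 Background

### 3.1 General Setup

Predictions lie in $\mathcal Z=[-1,1]^m$, and labels lie in a compact metric space $\mathcal Y$. Any other bounded prediction range can be absorbed into the loss. The loss $L:\mathcal Z\times\mathcal Y\to\mathbb R$ is continuous, and we write $L_y=L(\cdot,y)$. We say that $L$ is $C^r$ if its $z$-derivatives up to order $r$ are jointly continuous. It is *analytic* if every $L_y$ is real-analytic in a neighborhood of $\mathcal Z$.

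For a probability distribution $p$ on $\mathcal Y$, the *conditional risk* and its minimum are
$$R_p(z)=\mathbb E_{y\sim p}L(z,y),\qquad R_p^*=\min_{z\in\mathcal Z}R_p(z).$$
The word *minimizer* always means global minimizer.

Let $\mathcal H$ be a set of $n$ weak learners $h:\mathcal X\to[-1,1]$. Let $\mathcal H_d$ consist of all signed products of at most $d$ of them, including the constants $\pm1$. Then $|\mathcal H_d|\le(2n+2)^d$. If $\mathcal H$ consists of trees of depth $D$, then $\mathcal H_d$ consists of trees of depth at most $dD$.

For $B\ge1$, we compete with the ensembles
$$\mathcal F_B=\{f:\mathcal X\to\mathcal Z\ :\ \text{every coordinate of }f\text{ lies in }B\,\mathrm{conv}\,\mathcal H_1\}.$$
The data are $N$ independent samples from an arbitrary distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$. Put $\mathcal L(f)=\mathbb E_{\mathcal D}L(f(x),y)$.

The output $\hat f$ may be randomized and need not belong to $\mathcal F_B$. An algorithm has *excess* $\delta$ if, for every $\mathcal D$,
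$$\mathbb E\,\mathcal L(\hat f)\le\inf_{f\in\mathcal F_B}\mathcal L(f)+\delta .$$
The loss is fixed, and evaluating $L$ or a weak learner has unit cost.

### 3.2 Statistical Queries

A statistical query (SQ) algorithm (Kearns, 1998) adaptively submits functions $\varphi:\mathcal X\times\mathcal Y\to[-1,1]$. For each, it receives $\mathbb E_{\mathcal D}\varphi$ up to an adversarial error $\tau$. If it makes $Q$ queries, its *cost* is $Q/\tau^2$. Its computation and the form of its output are unrestricted.

## 4 MLB Algorithm

Let $v(z)\in\mathbb R^M$ list the monomials in $z$ of degrees $1,\dots,d$. For $m=1$, this is $v(z)=(z,\dots,z^d)$.

**Definition.** A *convex lift* of $L$ with degree $d$ and slope $A$ consists of two objects:

- a continuous function $\Lambda:\mathbb R^M\times\mathcal Y\to\mathbb R$, convex in its first argument, with subgradients in $[-A,A]^M$;
- a measurable *decoder* assigning to each $u\in\mathbb R^M$ a distribution $\nu_u$ on $\mathcal Z$.

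For all $z$, $u$ and $y$, they must satisfy
$$\Lambda(v(z),y)\le L(z,y),\qquad \mathbb E_{z'\sim\nu_u}L(z',y)\le\Lambda(u,y).\tag{1}$$

Thus neither encoding nor decoding increases the loss, whatever the label is. All our lifts have the form
$$\Lambda(u,y)=\max_{a\in[-A,A]^M}\Big\{\langle a,u\rangle+\min_{z\in\mathcal Z}\big[L(z,y)-\langle a,v(z)\rangle\big]\Big\}.\tag{2}$$

If $f\in\mathcal F_B$, every coordinate of $v(f)$ lies in $B^d\,\mathrm{conv}\,\mathcal H_d$. We can therefore boost the convex loss $\Lambda$, keeping one ensemble per monomial. Like SGLB, the algorithm shrinks the model and injects Gaussian noise. Here the noise only smooths $\Lambda$.

> **Algorithm 1: MLB**
>
> **input:** data $(x_i,y_i)_{i\le N}$, a convex lift, bound $B$, learning rate $\epsilon\in(0,1]$, number of rounds $T$, search accuracy $\kappa\ge0$
>
> initialize $U_0=0$
>
> **for** $t=0,\dots,T-1$:
>
> 1. Sample independent $\zeta_1,\dots,\zeta_N\sim\mathcal N(0,I_M)$.
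> 2. Compute $g_i=\nabla_u\Lambda\big(U_t(x_i)+B^d\sqrt\epsilon\,\zeta_i,\ y_i\big)$.
> 3. For each $j\le M$, find $h_j\in\mathcal H_d$ minimizing $\frac1{AN}\sum_i g_{ij}h(x_i)$ to within $\kappa$.
> 4. Set $U_{t+1}=(1-\epsilon)U_t+\epsilon B^d(h_1,\dots,h_M)$.
>
> **return** the predictor that, given $x$, draws $z\sim\nu_{U_T(x)}$

## 5 Convergence of MLB

Our main result is that exact lifts exist in great generality.

**Theorem 1.** *The loss $L$ has a convex lift of the form (2) in each of the following cases.*

*(a) $m=1$, $L$ is $C^2$, and for some $\lambda>0$ every conditional risk has a minimizer $a$ with $R_p(z)-R_p^*\ge\lambda(z-a)^2$ for all $z$.*

*(b) $m=1$, $L$ is $C^\infty$, and at every minimizer of every conditional risk, some derivative of positive order is nonzero.*

*(c) $m$ is arbitrary, $\mathcal Y$ is finite, $L$ is analytic, and every conditional risk has finitely many minimizers.*

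Cases (b) and (c) allow several global minimizers, which may be degenerate and may merge as $p$ varies. The last hypothesis of (c) almost always holds.

**Statement 1.** *Let $|\mathcal Y|=r<\infty$, and add to each $L_y$ its own polynomial of degree at most $r$. For Lebesgue-almost every choice of these polynomials, every conditional risk has at most $r$ minimizers.*

A lift gives a non-asymptotic guarantee for the population loss at a constant learning rate.

**Theorem 2.** *Given a convex lift with degree $d$ and slope $A$, Algorithm 1 has excess*
$$6AM^{3/2}B^d\Big(e^{-\epsilon T}+\sqrt\epsilon+\kappa+\sqrt{\tfrac{d\log(2n+2)}{N}}\Big).$$

**Corollary 1.** *Let $L$ be Lipschitz and have a lift of the form (2), and let $\mathcal Y$ be finite or an interval. Then excess $\delta\le1/2$ is achieved with*
$$N=O\big(B^{2d}\delta^{-2}\log 2n\big),\qquad T=O\big(B^{2d}\delta^{-2}\log(B/\delta)\big),$$
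*in time polynomial in $n$, $B$ and $1/\delta$. It is also achieved by an SQ algorithm of polynomial cost.*

The original optimization problem can remain hard, so the freedom to leave $\mathcal F_B$ is essential.

**Statement 2.** *Let $m=1$, let $\mathcal Y$ be finite, and let $L$ be $C^3$. Suppose that some conditional risk has a unique minimizer $z_0\in(-1,1)$, and that $L_{y_0}''(z_0)<0$ for some $y_0$. Then, for some constant $\delta>0$, it is NP-hard to find a $\delta$-optimal element of $\mathcal F_{n+1}$ for a given finitely supported $\mathcal D$.*

We now classify scalar analytic losses. Call $L$ *degenerate* if some conditional risk $R_p$ is constant although $L_y$ is not a polynomial for some $y$ with $p_y>0$.

**Theorem 3.** *Let $m=1$, let $\mathcal Y$ be finite, and let $L$ be analytic.*

*(i) If $L$ is not degenerate, it has a convex lift of the form (2), and Corollary 1 applies.*

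*(ii) If $L$ is degenerate, then for every $K$ there is $\delta>0$ such that every SQ algorithm with excess $\delta$ has cost at least $n^K$ for all large $n$. This holds already for $B=1$ and decision stumps on $n$ binary features. In particular, $L$ has no convex lift.*

Finally, consider the smoothed 0-1 loss with a quadratic penalty on predictions, as in Ustimenko and Prokhorenkova (2021):
$$L(z,y)=\sigma(-byz)+\tfrac\gamma2z^2,\qquad y=\pm1,\qquad\sigma(t)=(1+e^{-t})^{-1}.\tag{3}$$
Here $b$ is the prediction range divided by the smoothing width.

**Theorem 4.** *There are absolute constants $c,C>0$ with the following property. Let $b\ge1$, $\gamma\ge0$ and $\delta>0$, and suppose that $\eta=\max(\gamma,\delta)$ is small enough in terms of $b$. For the loss (3), MLB achieves excess $\delta$ with time and SQ cost at most*
$$(2nB)^{Cb\log(1/\eta)}\,\delta^{-C}.$$
*Every SQ algorithm with excess $\delta$ has cost at least $n^{cb\log(1/\eta)}$ for all large $n$, already for stumps and $B=1$.*

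For any $\gamma>0$, the exponent therefore stops growing once $\delta$ falls below $\gamma$. The theorem also shows that the exponent in Corollary 1 must depend on the loss and on the prediction range.

## 6 Proofs

An affine rescaling of $L$ changes only constants. We assume $0\le L\le1$ in the lemmas and apply them after rescaling when necessary. Statements 1 and 2 are proved in the appendices.

### 6.1 Preliminaries

The first lemma allows us to treat one label distribution at a time.

**Lemma 1.** *Suppose that for every finitely supported $p$ there are polynomials $q_y$ of degree at most $d$ such that, on $\mathcal Z$,*
$$-1\le q_y\le L_y,\qquad\sum_yp_yq_y\ge R_p^*.\tag{4}$$
*Then (2), with $A=2\cdot3^{dm}$ and a suitable decoder, is a convex lift.*

*Proof.* The function (2) is continuous and convex, with subgradients in $[-A,A]^M$. Evaluating the inner minimum at $z$ gives $\Lambda(v(z),y)\le L(z,y)$. It remains to construct the decoder.

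Fix $p$. The polynomial $e=\sum_yp_yq_y-R_p^*$ takes values in $[0,1]$ on $\mathcal Z$. Write
$$q_y-e=c_y+\langle a_y,v\rangle .$$
These polynomials lie below $L_y$ and are bounded by $2$ in absolute value. Their $p$-average is the constant $R_p^*$. Hence $\sum p_ya_y=0$ and $\sum p_yc_y=R_p^*$.

By Bernstein's lemma, a polynomial of degree $d$ bounded by $1$ on $[-1,1]$ is bounded by $(1+\sqrt2)^d$ on the complex unit disc. Applying this in each variable and using Cauchy's estimate gives $\|a_y\|_\infty\le A$. Therefore, for every $u$,
$$\sum_yp_y\Lambda(u,y)\ge\sum_yp_y\big(\langle a_y,u\rangle+c_y\big)=R_p^*.$$

For a finite set $\mathcal Y'\subset\mathcal Y$, the minimax theorem now gives
$$\min_\nu\max_{y\in\mathcal Y'}\big[\mathbb E_\nu L_y-\Lambda(u,y)\big]=\max_{p\text{ on }\mathcal Y'}\Big[R_p^*-\sum_yp_y\Lambda(u,y)\Big]\le0 .$$
The distributions on $\mathcal Z$ form a weakly compact set, and each label imposes a closed constraint. So a single $\nu$ works for all $y\in\mathcal Y$. The set of feasible pairs $(u,\nu)$ is closed, and thus $\nu_u$ can be selected measurably. ∎

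A *node polynomial of order $k$* is a function
$$\omega(z)=\sum_{i=1}^m\prod_{j=1}^k(z_i-a_{ij})^2,\qquad a_{ij}\in[-1,1].$$
Nodes may repeat. The $C^r$ norm below is the largest supremum norm of a partial derivative of order at most $r$.

**Lemma 2.** *Let $L$ be $C^{2km}$ and let $\lambda>0$. There is $d\ge2km$ such that every $L_y$ is within $8^{-m}\lambda$, in $C^{2km}$ norm, of a polynomial of degree at most $d$. For any such $d$, any $y$, and any node polynomial $\omega$ of order $k$, some polynomial $q_y$ of degree at most $d$ satisfies*
$$L_y-\lambda\omega\le q_y\le L_y\quad\text{on }\mathcal Z .$$

*Proof.* The family $\{L_y\}$ is compact in $C^{2km}(\mathcal Z)$, and polynomials are dense there. This gives $d$. Let $s_y$ be the approximating polynomial, and put $e=L_y-s_y$.

Let $I_i$ be Hermite interpolation in the variable $z_i$ at $a_{i1},\dots,a_{ik}$, each node counted twice. The remainder formula and Newton's form of the interpolant give
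$$|g-I_ig|\le\|\partial_i^{2k}g\|_\infty\prod_j(z_i-a_{ij})^2,\qquad\|I_ig\|_\infty\le\sum_{l<2k}\frac{2^l}{l!}\|\partial_i^lg\|_\infty\le8\max_{l<2k}\|\partial_i^lg\|_\infty .$$
Put $I=I_1\cdots I_m$. Operations in different variables commute, and
$$e-Ie=\sum_i(1-I_i)I_1\cdots I_{i-1}e .$$
Hence $|e-Ie|\le8^{m-1}\|e\|_{C^{2km}}\,\omega\le\lambda\omega/2$. Take $q_y=s_y+Ie-\lambda\omega/2$. ∎

The degree in Lemma 2 does not depend on the nodes. It thus suffices to find $k$ and $\lambda>0$ such that every $p$ has a node polynomial $\omega_p$ of order $k$ with
$$R_p-R_p^*\ge\lambda\omega_p\quad\text{on }\mathcal Z.\tag{5}$$
The next two lemmas give such uniform bounds.

**Lemma 3.** *Let $\mathcal K\subset C^\infty[-1,1]$ be compact. Suppose that at every minimizer of every $R\in\mathcal K$, some derivative of positive order is nonzero. Then there are $k$ and $\lambda>0$ such that every $R\in\mathcal K$ satisfies $R-\min R\ge\lambda\omega$ for some node polynomial $\omega$ of order $k$.*

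*Proof.* We first prove a local claim. Let $u\ge0$ and $|u^{(j)}|\ge c$ on a compact interval $J$ of positive length. Then there are $a_1,\dots,a_j\in J$ with
$$u(z)\ge\frac c{(j+1)!}\prod_{l=1}^j|z-a_l|\quad\text{on }J.\tag{6}$$

This is clear for $j=0$. For $j\ge1$ we may assume $u>0$: apply the claim to $u+t$, let $t\downarrow0$, and pass to a convergent subsequence of nodes. Choose the nodes to maximize
$$\prod_{i<l}|a_i-a_l|\Big/\prod_iu(a_i).$$
They are distinct. Replacing $a_i$ by a point $z$ that is not a node cannot increase this ratio, so
$$\frac{u(a_i)}{|a_i-z|\prod_{l\ne i}|a_i-a_l|}\le\frac{u(z)}{\prod_l|z-a_l|}.$$
Thus each of the $j+1$ terms of the divided difference $u[z,a_1,\dots,a_j]$ is at most the right-hand side in absolute value. This divided difference equals $u^{(j)}(\xi)/j!$ for some $\xi\in J$, which proves (6).

Now fix $R_0\in\mathcal K$ and put $u_0=R_0-\min R_0$. At every point, some derivative of $u_0$ of order $j\ge0$ is nonzero. So finitely many intervals $J_s$ cover $[-1,1]$, with $|u_0^{(j_s)}|\ge2c>0$ on $J_s$. For all $R$ in a neighborhood of $R_0$, the function $u=R-\min R$ satisfies $|u^{(j_s)}|\ge c$ on $J_s$.

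Apply (6) on each $J_s$ and pool the nodes. Since $|z-a|/2\le1$, we get
$$u(z)\ge c'\prod_a\big((z-a)/2\big)^2\quad\text{on }[-1,1].$$
The constant $c'>0$ and the number of nodes are the same throughout the neighborhood. Cover $\mathcal K$ by finitely many such neighborhoods, and add arbitrary nodes to reach a common order $k\ge1$. ∎

For $m>1$ we use the following facts about globally subanalytic sets and maps (van den Dries and Miller, 1996). This class contains analytic functions restricted to cubes and is closed under first-order definitions.

- *Decomposition.* A subanalytic set with finite fibers over $P$ is a finite union of graphs of continuous subanalytic maps on subanalytic subsets of $P$.
- *Triangulation.* A compact subanalytic set has a finite subanalytic triangulation compatible with any finite family of subanalytic subsets.
- *Łojasiewicz inequality.* If $F,G$ are continuous and subanalytic on a compact set and $F^{-1}(0)\subset G^{-1}(0)$, then $|F|\ge c|G|^r$ for some $c,r>0$.

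**Lemma 4.** *Under the assumptions of Theorem 1(c), condition (5) holds.*

*Proof.* Let $P$ be the simplex of label distributions. The function $u(p,z)=R_p(z)-R_p^*$ is continuous and subanalytic. Its zero set $\Sigma\subset P\times\mathcal Z$ is compact and has finite fibers over $P$. By decomposition and triangulation, $\Sigma$ is a finite union of graphs of continuous subanalytic maps $\phi_j$, each defined on an open simplex of a triangulation of $P$.

Each $\phi_j$ extends continuously to the closed simplex. Indeed, a boundary point has a basis of neighborhoods that meet the open simplex in connected sets. The set of limit values of $\phi_j$ there is a nested intersection of compact connected sets, so it is connected. It lies in a finite fiber of $\Sigma$, and hence is a single point.

The extension is subanalytic, because its graph is the closure of a subanalytic set. The Łojasiewicz inequality for $|p-p'|$ and $|\phi_j(p)-\phi_j(p')|$ shows that it is Hölder continuous. Extend each coordinate to a Hölder function on $P$ by McShane's theorem, and clip it to $[-1,1]$.

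The function $G(p,z)=\min_j|z-\phi_j(p)|$ is Hölder and vanishes on $\Sigma$. So $G\le C\,\mathrm{dist}(\cdot,\Sigma)^\alpha$ for some $\alpha>0$. The Łojasiewicz inequality also gives $u\ge c\,\mathrm{dist}(\cdot,\Sigma)^r$. Since $G$ is bounded, $u\ge c'G^{2s}$ for some integer $s\ge1$.

Finally,
$$\omega_p(z)=\sum_i\prod_j\big(z_i-\phi_j(p)_i\big)^{2s}$$
is a node polynomial of fixed order. Keeping only the factor of the nearest $\phi_j(p)$ and bounding the others by constants gives $\omega_p(z)\le C'G(p,z)^{2s}$. This proves (5). ∎

### 6.2 Proof of Theorem 1

In case (a), condition (5) holds with $k=1$. In case (b), the map $p\mapsto R_p$ is continuous from the weak topology to $C^\infty[-1,1]$. Its image is therefore compact, and Lemma 3 gives (5). In case (c), use Lemma 4.

Choose $d$ as in Lemma 2. For a finitely supported $p$, that lemma gives polynomials with $L_y-\lambda\omega_p\le q_y\le L_y$. By (5) we have $\lambda\omega_p\le1$, so $q_y\ge-1$. Moreover,
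$$\sum_yp_yq_y\ge R_p-\lambda\omega_p\ge R_p^*.$$
Thus (4) holds, and Lemma 1 completes the proof. ∎

### 6.3 Proof of Theorem 2

Put $S=B^d$, $s=S\sqrt\epsilon$ and $r=\sqrt{2\log|\mathcal H_d|/N}$. Let $\mathcal C=(S\,\mathrm{conv}\,\mathcal H_d)^M$. Fix $f\in\mathcal F_B$. Both $U^*=v(f)$ and all iterates belong to $\mathcal C$.

*Smoothing.* Let $\Lambda_s(u,y)=\mathbb E\Lambda(u+s\zeta,y)$ for a standard Gaussian $\zeta$. This function is convex, and
$$\Lambda\le\Lambda_s\le\Lambda+AMs .$$
Its Hessian is $s^{-1}\mathbb E[\nabla\Lambda(u+s\zeta,y)\zeta^\top]$, which has norm at most $A\sqrt M/s$.

*Optimization.* Condition on the data and write
$$J(U)=\frac1N\sum_i\Lambda_s(U(x_i),y_i),\qquad\langle g,U\rangle=\frac1N\sum_i\langle g_i,U(x_i)\rangle .$$
In round $t$, put $W=S(h_1,\dots,h_M)$ and $\bar g_i=\nabla\Lambda_s(U_t(x_i),y_i)$. Given the past, the $g_i$ are independent with means $\bar g_i$. Since $|W-U_t|\le2S\sqrt M$ pointwise,
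$$J(U_{t+1})\le J(U_t)+\epsilon\langle\bar g,W-U_t\rangle+2AM^{3/2}S\epsilon^{3/2}.$$

Step 3 of the algorithm gives $\langle g,W\rangle\le\langle g,U^*\rangle+AMS\kappa$. Hoeffding's maximal inequality, applied to each coordinate, gives $\mathbb E\langle\bar g-g,W\rangle\le AMSr$. Also, $\mathbb E\langle g,U^*\rangle=\langle\bar g,U^*\rangle$, and convexity gives $\langle\bar g,U^*-U_t\rangle\le J(U^*)-J(U_t)$.

So $\Delta_t=\mathbb EJ(U_t)-J(U^*)$ satisfies
$$\Delta_{t+1}\le(1-\epsilon)\Delta_t+\epsilon AMS\big(\kappa+r+2\sqrt{M\epsilon}\big).$$
Since $\Delta_0\le AMS$, we obtain
$$\Delta_T\le AMS\big(e^{-\epsilon T}+\kappa+r+2\sqrt{M\epsilon}\big).$$

*Generalization.* For $K$-Lipschitz functions $\ell_i$ on Euclidean space and independent random signs, Maurer (2016) proves
$$\mathbb E\sup_U\sum_i\xi_i\ell_i(U(x_i))\le\sqrt2K\,\mathbb E\sup_U\sum_{i,j}\xi_{ij}U_j(x_i).$$
Take $K=A\sqrt M$. Symmetrization and the maximal inequality yield
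$$\mathbb E\sup_{U\in\mathcal C}\Big[\mathbb E_{\mathcal D}\Lambda(U(x),y)-\frac1N\sum_i\Lambda(U(x_i),y_i)\Big]\le2\sqrt2AM^{3/2}Sr .$$

By (1), the output has loss at most $\mathbb E_{\mathcal D}\Lambda(U_T(x),y)$, while $\mathbb EJ(U^*)\le\mathcal L(f)+AMs$. Altogether,
$$\mathbb E\mathcal L(\hat f)-\mathcal L(f)\le AM^{3/2}S\big(e^{-\epsilon T}+\kappa+3\sqrt\epsilon+(1+2\sqrt2)r\big).$$
The theorem follows because $(1+2\sqrt2)\sqrt2<6$. ∎

### 6.4 Proof of Corollary 1

Take $\kappa=0$ and $\epsilon$ of order $\delta^2B^{-2d}$ in Theorem 2. Step 3 is performed by enumerating $\mathcal H_d$. It remains to compute $\Lambda$ and the decoder.

If $\mathcal Y$ is an interval, round the labels to $O(1/\delta)$ values, changing all losses by at most $\delta$. Next, replace $\mathcal Z$ in (2) by a grid such that rounding $z$ changes $L(z,y)-\langle a,v(z)\rangle$ by at most $\delta$ for every admissible $a$. A grid of $O(AMd/\delta)^m$ points suffices.

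The resulting function $\Lambda'$ is convex, has the same slope, and satisfies $\Lambda\le\Lambda'\le\Lambda+\delta$. Its value and a subgradient are given by a linear program. Rounding $\nu_u$ shows that the decoding inequalities are feasible on the grid with slack $\delta$, so decoding is also a linear program. The proof of Theorem 2 applies with an extra error $O(\delta)$, and we rescale $\delta$.

For the SQ version, replace the averages in Step 3 by queries for $\mathbb E_{\mathcal D}[\partial_j\Lambda_s(U_t(x),y)h(x)]/A$. The optimization argument then applies directly to the population, with $\kappa=2\tau$ and no sampling error. ∎

### 6.5 Proof of Theorem 3

*Part (i).* Let $\mathcal Y_1$ be the set of labels with non-polynomial $L_y$, and put $t=p(\mathcal Y_1)$. For $y\notin\mathcal Y_1$, take $q_y=L_y$. This proves (4) when $t=0$.

Suppose $t>0$. Let $E$ be the span of the $L_y$ modulo constants, with any norm. The class of $R_p/t$ lies in
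$$\mathrm{cone}\{L_y:y\notin\mathcal Y_1\}+\mathrm{conv}\{L_y:y\in\mathcal Y_1\}.$$
This is a closed polyhedron in $E$. It avoids zero because $L$ is not degenerate. Hence $\|R_p\|\ge ct$, where $c>0$ does not depend on $p$.

The unit sphere of $E$, represented by functions vanishing at $0$, is a compact family of nonconstant analytic functions. Lemma 3 therefore gives $k$ and $\lambda$, independent of $p$, with
$$R_p-R_p^*\ge t\lambda\omega_p .$$
Decrease $\lambda$ so that $\lambda4^k\le1$, and take $q_y$ from Lemma 2 for $y\in\mathcal Y_1$. Then $q_y\ge-1$ and $\sum p_yq_y\ge R_p-t\lambda\omega_p\ge R_p^*$. All degrees are bounded independently of $p$, so Lemma 1 applies.

*Part (ii).* Let $\mathcal X=\{\pm1\}^n$, and let $\mathcal H$ consist of the coordinates. For a $k$-element set $S\subset\{1,\dots,n\}$, put
$$\chi_S(x)=\prod_{i\in S}x_i,\qquad\bar x_S=\frac1k\sum_{i\in S}x_i .$$
Fix $p$ and a function $\psi:\mathcal Y\to[-1,1]$ with $\mathbb E_p\psi=0$. Let $\mathcal D_0$ be the product of the uniform distribution and $p$. Let $\mathcal D_S$ have density $1+\chi_S(x)\psi(y)$ with respect to $\mathcal D_0$.

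**Lemma 5.** *Suppose that under each $\mathcal D_S$, some $f\in\mathcal F_1$ has loss at most $R_p^*-\Delta$, where $\Delta>0$. If $\binom nk\ge16/\Delta^2$, every SQ algorithm with excess $\Delta/2$ has cost at least $\frac\Delta4\binom nk$.*

*Proof.* For a query $\varphi$, the difference $\mathbb E_{\mathcal D_S}\varphi-\mathbb E_{\mathcal D_0}\varphi$ is the Fourier coefficient at $S$ of the function $x\mapsto\mathbb E_p[\psi(y)\varphi(x,y)]$. By Parseval's identity, the squares of these differences sum to at most $1$.

Run the algorithm with exact answers from $\mathcal D_0$, and choose $S$ uniformly. These answers are all valid for $\mathcal D_S$, except with probability at most $Q\tau^{-2}\binom nk^{-1}$.

The output of this run has loss at least $R_p^*$ under $\mathcal D_0$, where $x$ and $y$ are independent. Its loss is itself a query. By Parseval and Cauchy–Schwarz, passing to $\mathcal D_S$ changes that loss by at most $\binom nk^{-1/2}$ on average.

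Consider the oracle for $\mathcal D_S$ that gives the $\mathcal D_0$ answer whenever it is valid. Against this oracle, the average excess is at least
$$\Delta-\tbinom nk^{-1/2}-Q\tau^{-2}\tbinom nk^{-1}.$$
The claim follows. ∎

Now let $R_p$ be constant, and let $L_{y_0}$ be non-polynomial with $p_{y_0}>0$. By analyticity, $L_{y_0}^{(k)}(0)\ne0$ for some positive integer $k>K$. Put $\psi(y)=-cL_y^{(k)}(0)$, where $c>0$ is chosen so that $|\psi|\le1$. Then $\mathbb E_p\psi=-cR_p^{(k)}(0)=0$. The function $G=\mathbb E_p[\psi(y)L_y]$ satisfies $G^{(k)}(0)<0$.

The parity $\chi_S$ is orthogonal to polynomials of degree below $k$, and $\mathbb E[\chi_S\bar x_S^k]=k!/k^k$. So under $\mathcal D_S$, the ensemble $\rho\bar x_S$ has loss
$$R_p^*+\mathbb E\big[\chi_SG(\rho\bar x_S)\big]=R_p^*+G^{(k)}(0)(\rho/k)^k+O(\rho^{k+1}).$$
For small $\rho>0$, this equals $R_p^*-\Delta$, where $\Delta>0$ does not depend on $n$ or $S$. Lemma 5 gives cost $\Omega(n^k)$ at excess $\Delta/2$. A convex lift would contradict this, since the SQ version of Algorithm 1 works for any lift. ∎

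### 6.6 Proof of Theorem 4

*Upper bound.* Replace $\gamma$ by $\eta$. This increases the loss by at most $\delta/2$, so excess $\delta/2$ for the new loss suffices.

Up to an additive constant, every conditional risk has the form $s_1\sigma(bz)+s_2z^2$ with $s_2=\eta/2$. Apply Lemma 3 to these functions with $s_1^2+s_2^2=1$, and rescale. We obtain (5) with $k=k(b)$ and $\lambda=c(b)\eta$.

The function $\sigma(bz)$ is holomorphic and bounded by $1$ for $|\mathrm{Im}\,z|\le\pi/(2b)$. This strip contains the Bernstein ellipse with parameter $e^{1/b}$. So its $j$-th Chebyshev coefficient is at most $2e^{-j/b}$ in absolute value. The $j$-th Chebyshev polynomial has $C^{2k}$ norm at most $j^{4k}$. Truncating at degree $d$ therefore leaves a $C^{2k}$ error of at most $C(b)e^{-d/(2b)}$.

Thus Lemma 2 applies with $d=2b\log(1/\eta)+O_b(1)$. We have $M=d$ and $A=O(3^d)$. Sections 6.3 and 6.4 then give time and cost $(2nB)^{O(d)}\delta^{-O(1)}$.

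*Lower bound.* Take $p$ uniform and $\psi(y)=y$. Then $R_p^*=1/2$, and $y=\chi_S(x)$ under $\mathcal D_S$. Let $k\ge b$ be odd, and put $a=b/k$. We use the identities
$$\sigma(t)-\frac12=\int_0^\infty\frac{\sin wt}{\sinh\pi w}\,dw,\qquad\mathbb E\big[\chi_Se^{iwb\bar x_S}\big]=(i\sin aw)^k .$$
They show that one of $\pm\bar x_S$ has loss at most $\frac12-G_k+\frac\gamma2$, where
$$G_k=\int_0^\infty\frac{\sin^k(aw)}{\sinh\pi w}\,dw .$$

The integrals over consecutive intervals of length $\pi/a$ alternate in sign. In absolute value, each is at most $e^{-\pi^2/a}\le1/2$ times the preceding one. Hence $G_k$ is at least half of the first. Using $\sinh t\le e^t/2$, and $\sin t\ge2t/\pi$ on $[0,\pi/2]$, we get
$$G_k\ge\frac{e^{-\pi^2/(2a)}}a\int_0^{\pi/2}\sin^kt\,dt\ge\frac{e^{-5k/b}}{2b}.$$

Let $k$ be the largest odd integer not exceeding $\frac b{10}\log(1/\eta)$. For small $\eta$, we have $k\ge b$ and $G_k\ge\sqrt\eta/(2b)\ge3\eta$. So the best ensemble has loss at most $R_p^*-2\delta$. Lemma 5, applied to $L/2$, gives cost at least $\frac\delta4\binom nk$, which exceeds $n^{k/2}$ for large $n$. ∎

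## 7 Examples

### 7.1 Margin Losses

Let $L(z,y)=\ell(yz)$ with $y=\pm1$, where $\ell$ is analytic and not a polynomial. If $p\ell(z)+(1-p)\ell(-z)$ is constant, adding its reflection shows that $\ell(z)+\ell(-z)$ is constant. By Theorem 3, *the loss is hard exactly when $\ell(z)+\ell(-z)$ is constant*.

This is the symmetry condition that makes risk minimization tolerant to label noise (Ghosh et al., 2015). The sigmoid loss is therefore hard. The Savage loss $(1+e^{2byz})^{-2}$ of Masnadi-Shirazi and Vasconcelos (2008), which is also bounded and non-convex, is tractable.

### 7.2 Robust Regression

Let $L(z,y)=\varrho(z-y)$, with $y$ in a compact interval. Suppose that $\varrho$ is real-analytic on $\mathbb R$ and stays strictly below its limit at infinity, which may be $+\infty$. The Cauchy, Welsch and Geman–McClure losses have this property at every scale.

Each $R_p$ is analytic on $\mathbb R$ and lies below its limit at infinity. It is therefore nonconstant and has no flat point. Theorem 1(b) and Corollary 1 apply, although the conditional risks can have many minima.

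### 7.3 A Single Neuron

Let $L(z,y)=(y-\phi(z))^2$ with bounded labels, where $\phi$ is $C^2$ and $\phi'\ge c>0$ on $[-1,1]$. Choose $a$ so that $\phi(a)$ is the point of $\phi([-1,1])$ nearest to $\mathbb E_py$. Then
$$R_p(z)-R_p^*\ge(\phi(z)-\phi(a))^2\ge c^2(z-a)^2,$$
so Theorem 1(a) applies.

The same lift works for Euclidean or kernel predictors $\langle w,x\rangle$ with $\|w\|,\|x\|\le1$, because $\langle w,x\rangle^j=\langle w^{\otimes j},x^{\otimes j}\rangle$. Projected stochastic gradient descent on $\Lambda$, run with the kernels $\langle x,x'\rangle^j$, has error $O(N^{-1/2})$. This gives squared error $\mathrm{OPT}+\delta$ under every distribution, with $O(\delta^{-2})$ samples and $O(\delta^{-4})$ kernel evaluations. The activation affects only the constant factors.

## 8 Conclusion & Future Work

For a wide class of non-convex losses, a constant increase in tree depth turns competing with the best ensemble into a convex problem. Among scalar analytic losses with finitely many labels, this method runs in polynomial time whenever any statistical query algorithm does.

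The results have limits. Predictions must have a bounded range, the tree search must be nearly exact, and the degree of the lift can be large. Apart from Statement 2, the lower bounds concern SQ algorithms. We have not evaluated MLB experimentally.

Three questions remain open. The first is to complete the dichotomy for vector predictions, where the minimizers of a conditional risk can form curves. The second is to classify losses with kinks. The third is whether a quadratic penalty alone, with no bound on the predictions, permits polynomial time.

## A Proof of Statement 1

Constant terms do not affect minimizers. Let $v$ list the $M$ monomials of degrees $1,\dots,r$, and write the perturbations as $\langle c_y,v\rangle$. The function
$$\Phi(p,c)=\max_{z\in\mathcal Z}\Big[-\sum_yp_yL_y(z)-\langle c,v(z)\rangle\Big]$$
is convex on $\{\sum p_y=1\}\times\mathbb R^M$, an affine space of dimension $r-1+M$.

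The images under $v$ of any $r+1$ distinct points are affinely independent, by Lagrange interpolation. If the maximum is attained at $r+1$ points, the subdifferential of $\Phi$ therefore has dimension at least $r$. For a convex function on a $D$-dimensional space, the set where this happens has Hausdorff dimension at most $D-r$ (Alberti et al., 1992). In our case this set, denoted $\mathcal E$, has dimension at most $M-1$.

A perturbation fails only if $(p,\sum p_yc_y)\in\mathcal E$ for some distribution $p$. Choose $y_0$ with $p_{y_0}\ge1/r$. Then $c_{y_0}$ is a smooth function of that point of $\mathcal E$ and of the other $c_y$. The failing perturbations thus have dimension at most $M-1+(r-1)M<rM$, and so form a null set. ∎

## B Proof of Statement 2

Let $R_p$ have the unique minimizer $z_0$. Given a graph on $n$ vertices, let $\mathcal X$ consist of $0$, the vectors $\pm e_i$, and the vectors $\pm\rho(e_i-e_j)$ for all edges, where $0<\rho\le1/2$. Let $\mathcal H$ consist of the coordinates. Then $\mathcal F_{n+1}$ is the set of functions
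$$f(x)=w_0+(1-|w_0|)\langle w,x\rangle,\qquad|w_0|\le1,\quad w\in[-1,1]^n .$$

With probability $1-t$, take $x=0$ and $y\sim p$. Otherwise, take a uniformly random signed edge vector with label $y_0$. Let $V(w)$ be the average of $(w_i-w_j)^2$ over the edges. Taylor's formula gives
$$\mathcal L(f)=(1-t)R_p(w_0)+tL_{y_0}(w_0)-t\rho^2\big[\beta(w_0)V(w)+O(\rho)\big],$$
where $\beta(w_0)=-\frac12(1-|w_0|)^2L_{y_0}''(w_0)$. Note that $\beta(z_0)>0$.

For small constants $t$ and $\delta$, every $\delta$-optimal $f$ has $w_0$ so close to $z_0$ that $\beta(w_0)\ge\beta(z_0)/2$. Comparing $f$ with the function that has the same $w_0$ and a maximizer of $V$ yields
$$V(w)\ge\max V-O\big(\rho+\delta/(t\rho^2)\big).$$
Since $V$ is convex, $w$ can be rounded to $\{\pm1\}^n$, one coordinate at a time, without decreasing $V$. On such vectors, $V$ is four times the fraction of cut edges. Choosing $\rho$ and then $\delta$ small enough approximates Max-Cut within any prescribed constant factor below $1$. This is NP-hard for factors above $16/17$ (Håstad, 2001). ∎
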